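# HOW MUCH TWO-STEP INERTIA THE EXTRAGRADIENT METHOD ALLOWS AT SMALL STEP SIZES

Claude

*Autonomous unpublished manuscript*

We characterize the constant inertial parameters for which the multi-step inertial extragradient method converges weakly, with vanishing increments, at all sufficiently small step sizes. The problems are quasimonotone Lipschitz variational inequalities in Hilbert spaces, with a solvable dual problem and an operator that is sequentially weakly continuous and nonvanishing on the feasible set. For two inertial parameters $\theta\ge0$ and $\beta\ge-3/4$, the criterion is $3\theta+5\beta<1$ and $\theta-\beta<2$. Over all choices of $\beta$, the exact range of nonnegative $\theta$ is $[0,11/8)$, against $[0,1/3)$ for one-step inertia. We also find the sharp small-step constant in the bound for the sum of squared residuals. At equal step size, one-step inertia cannot lower this constant, whereas two-step inertia can divide it by any factor below $256/27$.

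**Keywords:** extragradient method; two-step inertia; quasimonotone variational inequality; Zames–Falb multiplier; sharp parameter range.

**MSC2020:** 47J20, 47J25, 65K15, 93D10.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F\colon H\to H$. The variational inequality problem asks for $x^*\in C$ with
$$\langle Fx^*,y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$
Its dual asks for $x^*\in C$ with
$$\langle Fy,y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{2}$$
We write $S_D$ for the solution set of (2). If $F$ is continuous, every point of $S_D$ solves (1).

Korpelevich's extragradient method [6] is often combined with inertial extrapolation in the manner of Alvarez and Attouch [1]. With two inertial terms it reads
$$\begin{cases}t_n=y_n+\theta(y_n-y_{n-1})+\beta(y_{n-1}-y_{n-2}),\\ u_n=P_C(t_n-\tau Ft_n),\\ y_{n+1}=P_C(t_n-\tau Fu_n).\end{cases}\tag{3}$$
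The case for a second term with $\beta<0$ comes from Poon and Liang [13]. They observed that it can speed up spiralling iterations on which one-step inertia fails.

The global convergence theory does not show this advantage. Pitea, Long, Thang and Nghia [12] formulate (3) for $(\theta,\beta)\in[0,1]\times[-1,0]$, with a self-adaptive step size, and prove weak convergence for quasimonotone operators. Their conditions force $\theta<1/7$ and $\beta>-1/8$, and they allow the widest range of $\theta$ when $\beta=0$. The two-step proximal point theorem of Iyiola and Shehu [4] keeps the classical bound $\theta<1/3$. See [11] for a recent two-step Tseng method. Larger inertial factors are known when the update is under-relaxed [2], which changes the method.

Without inertia, the only requirement on the method is that $\tau$ be small. We therefore ask: *for which $(\theta,\beta)$ is a small step enough in (3), and what does the second inertial term gain?* Call such parameters admissible (Definition 3.1). Under the hypotheses on $F$ used in [12], we obtain three answers.

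- For any number of inertial terms, admissibility is decided by two test problems: a slow rotation, and a constant operator on an arbitrary convex set (Theorem 3.1).
- For admissible pairs, the sharp small-step constant in the bound for $\sum\|t_n-u_n\|^2$ is $(1-\theta-\beta)^3/(1-3\theta-5\beta)$ (Theorem 3.2).
- A pair with $\theta\ge0$ and $\beta\ge-3/4$ is admissible exactly when $3\theta+5\beta<1$ and $\theta-\beta<2$. The second inequality comes from a cycle on a regular hexagon. This yields the extremal values $11/8$ and $256/27$ (Theorem 3.3 and Corollary 3.1).

More than 82% of the square $[0,1]\times[-1,0]$ is admissible, while the conditions of [12] cover less than 2% of it. However, our step-size threshold depends on the inertial parameters and we do not estimate it. Our self-adaptive rule also differs from that of [12]. So the theorem of [12] is not contained in ours.

The usual Fejér-type inequality cannot give these results (Remark 3.1). We also compare each iterate with earlier and later iterates, through the multipliers of Zames and Falb [14], which were brought into optimization in [7]. Cycles on roots of unity were used by Goujaud, Taylor and Dieuleveut [3] for the heavy-ball method; see [10] for recent exact results in minimization. The separation argument in Lemma 3.2(b) is in the spirit of Kharitenko and Scherer [5]. Those multipliers are designed for gradients or monotone nonlinearities, and our $F$ is neither. The new step is to apply them only to the normal cone of $C$, with weights of mean zero, so that $F$ enters only through its increments.

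Section 2 fixes notation, Section 3 contains the results and proofs, and Section 4 concludes.

## 2. Preliminaries

The projection $P_C$ is nonexpansive, and a point $p\in C$ equals $P_Cx$ if and only if
$$\langle x-p,y-p\rangle\le0\quad\text{for all }y\in C.\tag{4}$$
The operator $F$ is *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$.

**Lemma 2.1** ([9]). *Let $D\subset H$ be nonempty. If $\|y_n-x\|$ converges for every $x\in D$, and all weak sequential cluster points of $\{y_n\}$ lie in $D$, then $\{y_n\}$ converges weakly to a point of $D$.*

Let $\mathbb T$ be the unit circle. A real Laurent polynomial $A(z)=\sum a_jz^j$ acts on sequences by $(Ad)_n=\sum a_jd_{n-j}$. The *symbol* of a finite sum $q_n(d)=\sum_l\langle(A_ld)_n,(B_ld)_n\rangle$ is the function $\sum_l\operatorname{Re}(A_l\overline{B_l})$ on $\mathbb T$. By Parseval's identity, a nonnegative symbol gives $\sum_{n\in\mathbb Z}q_n(d)\ge0$ for every square-summable $d$. The same holds for absolutely convergent series $A_l,B_l$.

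**Lemma 2.2.** *If the polynomials $A_l,B_l$ give a symbol bounded below by $\epsilon>0$, there are $J,K$ such that, for every sequence $d$ and all $n_1\le N$,*
$$\sum_{n=n_1}^Nq_n(d)\ge\epsilon\sum_{n=n_1}^N\|d_n\|^2-K\sum_{|n-n_1|<J}\|d_n\|^2-K\sum_{|n-N|<J}\|d_n\|^2 .$$

*Proof.* Apply Parseval's identity to $d$ truncated to $[n_1,N]$. The resulting sum differs from the left side only in terms whose indices lie within a fixed distance of $n_1$ or $N$. □

We allow $k$ inertial terms with real coefficients. Put $d_n=y_n-y_{n-1}$ and
$$t_n=y_n+\sum_{i=1}^k\theta_id_{n+1-i},\qquad E(z)=1-\sum_{i=1}^k\theta_iz^i.\tag{5}$$
The starting points are $y_{1-k},\dots,y_1$, and we extend the sequence backwards by a constant. Set $g=Ed$, so that $g_{n+1}=y_{n+1}-t_n$ for $n\ge1$. Define
$$\sigma=E(1),\qquad \Delta=E(1)+2E'(1).$$
For the scheme (3), $\sigma=1-\theta-\beta$ and $\Delta=1-3\theta-5\beta$.

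For $j\in\mathbb Z$ let $M_j(z)=(1-z^j)/(1-z)$. Then $(M_jd)_n=y_n-y_{n-j}$ and $M_j(1)=j$. Let $\mathcal M$ be the cone of finite nonnegative combinations of the $M_j$.

**Definition 2.1.** $E$ has *property* (P) if, for every nonempty closed convex set $C$ in every Hilbert space and all starting points, the recursion $y_{n+1}=P_C(t_n)$ gives $d_n\to0$.

## 3. The Main Results

We work under the following hypotheses.

**Condition 3.1.** $S_D\ne\emptyset$.

**Condition 3.2.** $F\colon H\to H$ is $L$-Lipschitz continuous.

**Condition 3.3.** $F$ is quasimonotone on $H$, sequentially weakly continuous on $C$, and has no zero in $C$.

**Algorithm 3.1.** Choose $\mu\in(0,1)$, $\tau_1>0$ and starting points in $H$. For $n\ge1$:

*Step 1.* With $t_n$ from (5), compute $u_n=P_C(t_n-\tau_nFt_n)$ and $y_{n+1}=P_C(t_n-\tau_nFu_n)$.

*Step 2.* With the convention $u_0=u_1$, set $\tau_{n+1}=\tau_n$ if
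$$\tau_n\|Fu_n-Fv\|\le\mu\|u_n-v\|\quad\text{for each }v\in\{t_n,u_{n-1},u_1\}.\tag{6}$$
Otherwise set $\tau_{n+1}=\tau_n/2$.

The test can fail only when $\tau_nL>\mu$. Hence there is $n_0$ such that $\tau_n=\tau$ is constant and (6) holds for all $n\ge n_0$. If $\tau_1\le\mu/L$, this is the constant-step method and $n_0=1$.

**Definition 3.1.** $E$ is *admissible* if there is $\mu>0$ with the following property. For every problem satisfying Conditions 3.1–3.3, every constant step $\tau\in(0,\mu/L]$ and all starting points, $\{y_n\}$ converges weakly to a solution of (1) and $d_n\to0$.

Fix $x^*\in S_D$, and put $x_n=y_n-x^*$ and $f_{n+1}=\tau Fu_n$. Constants called $c$ may depend on the problem and the trajectory. Constants called $J$ or $K$ depend only on $E$ and the chosen multiplier; in particular, they do not depend on $\mu$. The values of $c$ and $K$ may change between lines.

**Lemma 3.1.** *Assume Conditions 3.1 and 3.2, and $\mu\le1/8$. For $n>n_0$,*
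$$\langle g_n+f_n,y_n-y\rangle\le0\quad(y\in C),\tag{7}$$
$$\|t_{n-1}-u_{n-1}\|\le\frac{\|g_n\|}{1-\mu},\qquad\|u_{n-1}-y_n\|\le2\mu\|g_n\|,\tag{8}$$
$$\langle g_n,x_n\rangle\le2\mu\|g_n\|^2,\tag{9}$$
$$\|f_{n+1}-f_n\|\le\mu(\|d_{n+1}\|+\|g_{n+1}\|+\|g_n\|),\qquad\|f_n\|\le c+\mu(\|x_n\|+\|g_n\|).\tag{10}$$

*Proof.* Inequality (7) is (4). Write $t=t_{n-1}$ and $u=u_{n-1}$. Nonexpansiveness and (6) give $\|u-y_n\|\le\mu\|t-u\|$, and (8) follows. Using in turn (7), (2) and (4) for $u$, we obtain
$$\langle g_n,x_n\rangle\le\tau\langle Fu,x^*-y_n\rangle\le\tau\langle Fu,u-y_n\rangle\le\langle t-u+\tau(Fu-Ft),u-y_n\rangle .$$
The last term is at most $\mu(1+\mu)\|t-u\|^2\le2\mu\|g_n\|^2$. Finally, (10) follows from (8) and the second and third tests in (6). □

Write $E=\sigma+(1-z)\widetilde E$ and $e=\widetilde Ed$. Since $g_n=\sigma d_n+e_n-e_{n-1}$, we have
$$\langle g_n,x_n\rangle=V_n-V_{n-1}+\frac\sigma2\|d_n\|^2-\langle e_{n-1},d_n\rangle,\qquad V_n=\frac\sigma2\|x_n\|^2+\langle e_n,x_n\rangle.\tag{11}$$
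The last two terms of the identity have the symbol $Q=\sigma/2-\operatorname{Re}(z\widetilde E)$. Because $\widetilde E(1)=-E'(1)$, we have $Q(1)=\Delta/2$.

Let $\Pi_C$ be the map of $H^{k+1}$, with its Hilbert norm, that sends $(y_n,\dots,y_{n-k})$ to $(P_Ct_n,y_n,\dots,y_{n-k+1})$.

**Lemma 3.2.** *Suppose that $E$ has property (P). Then:*

(a) *$E$ has no zero in the closed unit disc, and so $\sigma>0$;*

(b) *some $M^0\in\mathcal M$ satisfies $\operatorname{Re}(E\overline{M^0})>0$ on $\mathbb T$;*

(c) *for each $\gamma>1$ there is $T\ge1$ such that $\|\Pi_C^TX\|\le\frac12\gamma^T\|X\|$ for all $H$, all closed convex $C\ni0$ and all $X$.*

*Proof.* (a) If $E(z)=0$ and $|z|\le1$, then $d_n=z^{-n}$ violates (P) on $C=H=\mathbb C$.

(b) Suppose not. Separate the cone $\{\operatorname{Re}(E\overline M):M\in\mathcal M\}$ from the open cone of strictly positive continuous functions on $\mathbb T$. This gives a nonzero finite positive measure $\rho$ with $\int\operatorname{Re}(E\overline{M_j})\,d\rho\le0$ for all $j$.

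Regard the complex space $L^2(\rho)$ as a real Hilbert space. Choose $(y_n)_{n\in\mathbb Z}$ in it with $d_n(z)=z^{-n}$, and let $C$ be the closed convex hull of this sequence. Then
$$\langle g_n,y_n-y_{n-j}\rangle=\int\operatorname{Re}(E\overline{M_j})\,d\rho\le0\quad\text{for all }n,j.$$
By (4), $y_n=P_C(t_{n-1})$. But $\|d_n\|^2=\rho(\mathbb T)>0$ for all $n$, contrary to (P).

(c) Otherwise each $T$ has a counterexample $(H_T,C_T,X_T)$. Scaling $C_T$ and $X_T$ together, we may assume $\|X_T\|=1/T$. In the Hilbert sum of the spaces $H_T$, the projection onto the product of the sets $C_T$ acts coordinatewise. The orbit starting from $(X_T)_{T\ge1}$ therefore has norm at least $\gamma^T/(2T)$ at time $T$. By (P), its norm is $O(T)$, a contradiction. □

**Lemma 3.3.** *Suppose that (P) holds and $\kappa<\Delta/(2\sigma^2)$. There is $M\in\mathcal M$ such that*
$$M(1)=0\quad\text{and}\quad Q+\operatorname{Re}(E\overline M)>\kappa|E|^2\ \text{ on }\mathbb T.$$

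*Proof.* Take $M^0$ from Lemma 3.2(b), multiplied by a number so large that
$$G:=Q-\kappa|E|^2+\operatorname{Re}(E\overline{M^0})>0\quad\text{on }\mathbb T.$$
Since $\sigma>0$, we have $m:=M^0(1)>0$. Put $M=M^0+(m/N)M_{-N}$ for an integer $N\ge1$. Then $M\in\mathcal M$ and $M(1)=0$. Moreover,
$$Q-\kappa|E|^2+\operatorname{Re}(E\overline M)\ge G-m|E|\min\Big\{1,\frac2{N|1-z|}\Big\}.$$
At $z=1$ the function $G-m|E|$ equals $\Delta/2-\kappa\sigma^2>0$. It is therefore positive on an open arc around $1$ that does not depend on $N$. Off this arc, the subtracted term tends to zero uniformly as $N\to\infty$. So a large $N$ works. □

**Lemma 3.4.** *If $\sigma>0$ and $\Delta\le0$, there are problems in $\mathbb R^3$ satisfying Conditions 3.1–3.3, with arbitrarily small $L$, on which the method with $\tau=1$ has a divergent trajectory.*

*Proof.* Take
$$H=\mathbb C\times\mathbb R,\qquad C=\mathbb C\times\{0\},\qquad F(v,h)=\psi(|v|)\,(iv,1),\tag{12}$$
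where $\psi>0$ is Lipschitz and eventually constant. As a positive multiple of a monotone operator, $F$ is quasimonotone. It has no zero, and $S_D=\{0\}$.

Identify $C$ with $\mathbb C$. With $s=\psi(|t_n|)$ and $s'=\psi(|u_n|)$, one step gives
$$u_n=(1-is)t_n,\qquad y_{n+1}=(1-is'-ss')t_n.$$
For $y_n=\exp(n\zeta)$ we have $t_n=(1-D(\zeta))y_{n+1}$, where
$$D(\zeta)=(1-\exp(-\zeta))E(\exp(-\zeta))=\sigma\zeta-\tfrac12\Delta\zeta^2+O(\zeta^3).$$
Thus this sequence is a trajectory when
$$(1-is'-ss')(1-D(\zeta))=1.\tag{13}$$

First let $\psi\equiv s$, so that $L=s$. Then (13) reads $D(\zeta)=-is+O(s^3)$. For any value of $\Delta$, the implicit function theorem gives a solution
$$\zeta(s)=-\frac{is}\sigma-\frac{\Delta s^2}{2\sigma^3}+O(s^3).\tag{14}$$
If $\Delta<0$ and $s$ is small, the trajectory is unbounded.

Now let $\Delta=0$. Take $\zeta=-i\phi$ with $\phi>0$ small, and define real numbers $s,s'$ by (13). The function $1/(1-D)=1+\sigma\zeta+\sigma^2\zeta^2+\cdots$ has real Taylor coefficients. Hence $s'=\sigma\phi+O(\phi^3)$ and $ss'=\sigma^2\phi^2+O(\phi^4)$, so $s-s'=O(\phi^3)$.

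The radii $r=|1-D(\zeta)|$ and $r'=r\sqrt{1+s^2}$ tend to $1$, and $r'-r$ has exact order $\phi^2$. Let $\psi$ equal $s$ on $[0,r]$, equal $s'$ on $[r',\infty)$, and be affine in between. Then $L=O(\phi)$, and $y_n=\exp(-in\phi)$ is a trajectory. □

We can now characterize admissibility.

**Theorem 3.1.** *The following are equivalent.*

(i) *$E$ is admissible.*

(ii) *$\Delta>0$ and $E$ has property (P).*

(iii) *There is $\mu\in(0,1)$, depending only on $E$, such that under Conditions 3.1–3.3 every run of Algorithm 3.1 converges weakly to a point of $S_D$ and satisfies $\sum\|d_n\|^2<\infty$.*

*Proof.* Clearly (iii) implies (i).

Assume (i). For the constant operator $F=(0,1)$ on $H\times\mathbb R$, with feasible set $C\times\{0\}$, the method reduces to $y_{n+1}=P_C(t_n)$. So (P) holds. Lemmas 3.2(a) and 3.4 then give $\Delta>0$.

Assume (ii), and let $\mu\le1/8$. We prove (iii) in four steps.

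**Step 1.** *An energy inequality.*

Take $M=\sum h_jM_j$ from Lemma 3.3 with $\kappa=0$. Since $M(1)=0$, we can write $M=(1-z)\widetilde M$ with a Laurent polynomial $\widetilde M$. Put $w=\widetilde Md$.

For $n\ge n_1$, with $n_1>n_0$ large enough, all the points $y_{n-j}$ with $h_j>0$ lie in $C$. Insert them in (7) and add with weights $h_j$:
$$\langle g_n,(Md)_n\rangle\le-\langle f_n,w_n-w_{n-1}\rangle .$$
Together with (9) and (11), this gives
$$q_n+W_n-W_{n-1}\le2\mu\|g_n\|^2+\langle f_{n+1}-f_n,w_n\rangle,\tag{15}$$
where
$$q_n=\frac\sigma2\|d_n\|^2-\langle e_{n-1},d_n\rangle+\langle g_n,(Md)_n\rangle,\qquad W_n=V_n+\langle f_{n+1},w_n\rangle .$$
The symbol of $q_n$ is $Q+\operatorname{Re}(E\overline M)$, which is at least some $\epsilon>0$.

**Step 2.** *The sums $S_N=\sum_{n\le N}\|d_n\|^2$ are bounded or grow at a fixed exponential rate.*

Let $B_N=S_{N+J}-S_{N-J}$ with $J$ large. By (10),
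$$\|f_{N+1}\|\le c+\|x_N\|+\|d_{N+1}\|+\|g_{N+1}\|.$$
Since $\sigma>0$, Young's inequality yields $W_N\ge-c-KB_N$. Sum (15) over $[n_1,N]$, and use Lemma 2.2 and the first part of (10):
$$\epsilon S_N\le c+KB_N+K\mu S_{N+J}.$$
Require $K\mu\le\epsilon/2$. As $S_{N+J}\le S_N+B_N$, we obtain
$$S_{N-J}\le c+K_1(S_{N+J}-S_{N-J}),$$
with $K_1$ depending only on $E$. Define $\gamma>1$ by $\gamma^{4J}=1+1/(2K_1)$. If $S_N\to\infty$, then $S_{N+J}\ge\gamma^{4J}S_{N-J}$ for all large $N$, and hence
$$\liminf_{N\to\infty}\gamma^{-2N}S_N>0.\tag{16}$$

**Step 3.** *For small $\mu$, the sums $S_N$ are bounded.*

Translate so that $x^*=0$, and put $X_n=(y_n,\dots,y_{n-k})$. By (9), for large $n$,
$$\|y_{n+1}\|^2+\tfrac12\|g_{n+1}\|^2\le\|t_n\|^2\le K\|X_n\|^2 .$$
Consequently $\|X_{n+1}\|\le K\|X_n\|$ and, by (10),
$$\|X_{n+1}-\Pi_CX_n\|\le\|f_{n+1}\|\le c+K\mu\|X_n\|.$$
Take $T$ from Lemma 3.2(c) for the number $\gamma$ of Step 2. The map $\Pi_C$ is $K$-Lipschitz, so
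$$\|X_{n+T}-\Pi_C^TX_n\|\le c+K_2\mu\|X_n\|,$$
with $K_2$ depending only on $E$. Require $K_2\mu\le1/4$. Then $\|X_{n+T}\|\le\frac34\gamma^T\|X_n\|+c$, which implies $\|X_n\|=o(\gamma^n)$ and $S_N=o(\gamma^{2N})$. This excludes (16).

**Step 4.** *Weak convergence.*

The sequences $d,e,g$ are square-summable. By (9) and (11), $V_n-V_{n-1}$ is bounded above by a summable sequence. Also $V_n\ge\frac\sigma4\|x_n\|^2-\|e_n\|^2/\sigma$. Hence $V_n$ converges, $\{x_n\}$ is bounded, and $\|y_n-x^*\|$ converges for every $x^*\in S_D$. Condition 3.3 has not been used so far.

The rest is the standard argument of [8, 12]. Let $p$ be a weak cluster point of $\{y_n\}$. By (8), $u_n\rightharpoonup p\in C$ along a subsequence, to which we restrict attention. For $x\in C$, inequality (4) gives
$$\tau\langle Fu_n,x-u_n\rangle\ge\langle t_n-u_n+\tau(Fu_n-Ft_n),x-u_n\rangle\to0.$$
The sequence $Fu_n$ is bounded, and $\liminf\|Fu_n\|\ge\|Fp\|>0$. So there are $\delta_n\to0$ such that the points $v_n=x+\delta_nFu_n$ satisfy $\langle Fu_n,v_n-u_n\rangle>0$. Quasimonotonicity gives $\langle Fv_n,v_n-u_n\rangle\ge0$, and in the limit $\langle Fx,x-p\rangle\ge0$. Thus $p\in S_D$, and Lemma 2.1 applies. □

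Next we measure the effect of inertia on the residual $t_n-u_n=t_n-P_C(t_n-\tau Ft_n)$.

**Theorem 3.2.** *Let $E$ be admissible and $\varepsilon>0$. There are $\mu,K>0$, depending only on $E$ and $\varepsilon$, with the following property. If Conditions 3.1 and 3.2 hold, the step $\tau\le\mu/L$ is constant, and all starting points equal $y_1\in C$, then*
$$\sum_{n\ge1}\|t_n-u_n\|^2\le(1+\varepsilon)\frac{\sigma^3}{\Delta}\operatorname{dist}(y_1,S_D)^2+K\tau^2\|Fy_1\|^2 .$$
*No smaller number can replace $\sigma^3/\Delta$, even for affine monotone operators in $\mathbb R^3$.*

*Proof.* For small $\mu$, the preceding proof shows that $d$ is square-summable and $\{y_n\}$ is bounded. Take $M$ from Lemma 3.3 with $0<\kappa<\Delta/(2\sigma^2)$, and set $f_n=0$ for $n\le1$.

Now all $y_n$ lie in $C$, and (7) and (9) are trivial for $n\le1$. So (15) holds for every $n\in\mathbb Z$. We have $W_n=\frac\sigma2\|x_1\|^2$ for very negative $n$, and $\liminf_{n\to\infty}W_n\ge0$. The only nonzero increment of $f$ not covered by (10) is $f_2-f_1=\tau Fu_1$, whose norm is at most $2\tau\|Fy_1\|$.

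Put $\Gamma=\sum\|g_n\|^2$. Since $E$ has no zero on $\mathbb T$, we have $\sum\|d_n\|^2\le K\Gamma$. Summing (15) over $\mathbb Z$ and using Parseval's identity, we find, for every $\delta>0$,
$$\kappa\Gamma\le\frac\sigma2\|x_1\|^2+K\mu\Gamma+K\tau\|Fy_1\|\sqrt\Gamma\le\frac\sigma2\|x_1\|^2+(K\mu+\delta)\Gamma+\frac{K^2}{4\delta}\tau^2\|Fy_1\|^2.$$
Choose $\kappa$ close to $\Delta/(2\sigma^2)$, and then $\delta$ and $\mu$ small. The estimate follows from (8) by minimizing over $x^*$.

For sharpness, use (12) with $\psi\equiv s$, $\tau=1$ and $y_1=1$. Then $\operatorname{dist}(y_1,S_D)=1$ and $\|Fy_1\|=O(s)$. The recursion is linear. At $s=0$ its companion matrix has the simple eigenvalue $1$, with the starting state as eigenvector. Its other eigenvalues lie in the open unit disc, by Lemma 3.2(a).

By continuity of the spectral projections,
$$y_n=A(s)\exp(n\zeta(s))+O(\varrho^n)$$
uniformly for small $s$, with $A(s)\to1$ and a fixed $\varrho<1$. We also have $|t_n-u_n|=s|y_{n+1}|/|1-is-s^2|$. Therefore, by (14),
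$$\lim_{s\to0}\sum_{n\ge1}|t_n-u_n|^2=\lim_{s\to0}\frac{s^2}{1-\exp(2\operatorname{Re}\zeta(s))}=\frac{\sigma^3}\Delta.\qquad\square$$

To evaluate the criterion, we need a sufficient condition for (P).

**Lemma 3.5.** *Let $M=\sum_{j\ge1}h_jM_j\in\mathcal M$ with $h_1>0$. If $\operatorname{Re}(E\overline M)>0$ on $\mathbb T$, then $E$ has property (P).*

*Proof.* The polynomial $(1-z)M=\sum h_j(1-z^j)$ has positive real part for $|z|\le1$, $z\ne1$, and $M(1)>0$. So $1/M$ is an absolutely convergent power series on the closed disc.

Along $y_{n+1}=P_C(t_n)$, inequality (4) gives $\langle(Ed)_n,(Md)_n\rangle\le0$ for all large $n$. Put $v=Md$, so that $Ed=(E/M)v$. Truncating $v$ after time $N$ does not change $((E/M)v)_n$ for $n\le N$. Hence Parseval's identity gives
$$\min_{\mathbb T}\operatorname{Re}(E/M)\sum_{n\le N}\|v_n\|^2\le\sum_{n\le N}\langle(Ed)_n,v_n\rangle\le c .$$
Thus $v$ is square-summable, and so is $d=(1/M)v$. □

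**Theorem 3.3.** *Consider the two-step method (3), so that $E=1-\theta z-\beta z^2$.*

(a) *Every admissible pair satisfies*
$$3\theta+5\beta<1,\qquad\beta>-1,\qquad\theta-\beta<2,\qquad(\sqrt5-1)\theta-(\sqrt5+1)\beta<4.$$

(b) *If $\theta\ge0$ and $\beta\ge-3/4$, the pair is admissible if and only if $3\theta+5\beta<1$ and $\theta-\beta<2$.*

(c) *Every pair with $3\theta+5\beta<1$ and $\theta^2<-8\beta(1+\beta)$ is admissible.*

*Proof.* (a) The first inequality is $\Delta>0$. By Lemma 3.2(a), the roots of $\lambda^2-\theta\lambda-\beta$ lie in the open unit disc, so $\beta>-1$.

Let $z=\exp(-2\pi i/m)$, and let $C$ be the regular $m$-gon with vertices $y_n=z^{-n}$. At a vertex it suffices to check (4) against the two neighbouring vertices. So $y_n=P_C(t_{n-1})$ for all $n$, and (P) fails, whenever
$$\operatorname{Re}E(z)\le0\le\operatorname{Re}(zE(z)).\tag{17}$$

For $m=6$, the two real parts are $(2-\theta+\beta)/2$ and $(1+\theta+2\beta)/2$. If $\theta-\beta\ge2$ and $\beta>-1$, then (17) holds.

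For $m=5$, they are
$$\tfrac14\big(4-(\sqrt5-1)\theta+(\sqrt5+1)\beta\big)\quad\text{and}\quad\tfrac14\big(\sqrt5-1+(\sqrt5+1)(\theta+\beta)\big).$$
If the first is nonpositive and $\beta>-1$, then $\theta>(\sqrt5-1)/2$, which makes the second positive. This proves (a).

(c) On $\mathbb T$, put $x=2\operatorname{Re}z\in[-2,2]$. Then $2\operatorname{Re}E=2+2\beta-\theta x-\beta x^2$. Under the hypothesis, $\beta<0$ and this quadratic has negative discriminant. Apply Lemma 3.5 with $M=1$, and then Theorem 3.1.

(b) Necessity follows from (a). For sufficiency we first treat the edge $(\theta,\beta)=(2-b,-b)$ with $5/8\le b\le3/4$. On this edge,
$$2\operatorname{Re}E=(x-1)\big(b(x+2)-2\big).$$
We also have $M_6=z^2(1+z)(x^2-1)$ on $\mathbb T$. Put
$$a=\frac{|3b-2|}{6(1-b)}.$$
We construct a multiplier $M=M^{(b)}$ with $\operatorname{Re}(E\overline M)\ge0$.

*Case 1: $5/8\le b\le2/3$.* Here $a\le1/18$. Take $M=(1-a)M_1+aM_7=1+azM_6$. Expanding,
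$$2\operatorname{Re}(E\,\overline{zM_6})=(x^2-1)(x+2)\big(x^3-3x^2+3+b(x^2-2)\big).$$
The choice of $a$ produces a double zero at $x=1$:
$$2\operatorname{Re}(E\overline M)=(x-1)^2\big(b(1+aR_1)+aR_0\big),$$
where $R_0=x^4+x^3-6x^2-9x$ and $R_1=x(x+2)^2-2$. On $[-2,2]$ we have $R_1\ge-10$, so $1+aR_1>0$. Moreover,
$$R_0+\tfrac58R_1+\tfrac{45}4=\big(x^2+\tfrac{13}{16}x-3\big)^2+\big(1-\tfrac{13}{16}x\big)^2+\tfrac{151}{128}x^2\ge0 .$$
Hence $b(1+aR_1)+aR_0\ge\frac58-\frac{45}4a\ge0$.

*Case 2: $2/3<b\le3/4$.* Here $\lambda:=6a\le1$ and $b=(2+\lambda)/(3+\lambda)$. Take $M=M_1+aM_6$. Now
$$2\operatorname{Re}(E\,\overline{M_6})=(x^2-1)(x+2)\big(x^2-(3-b)x+1\big),$$
which gives
$$12(3+\lambda)\operatorname{Re}(E\overline M)=(x-1)^2\Big(12+\lambda(3x^3+5x^2-7x-6)+\lambda^2(x+2)(x^2-1)\Big).$$
On $[-2,2]$ we have $(x+2)(x^2-1)\ge-3$ and
$$3x^3+5x^2-7x-6=(3x+8)\big(x-\tfrac12\big)^2+\tfrac x4-8\ge-\tfrac{17}2.$$
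So again $\operatorname{Re}(E\overline M)\ge0$.

In both cases $|\arg M|<41^\circ$ on $\mathbb T$. In Case 1 this follows from $|M-1|\le1/3$. In Case 2, write $z=\exp(i\phi)$ with $|\phi|\le\pi$, so that
$$M_6=\exp(5i\phi/2)\,\frac{\sin3\phi}{\sin(\phi/2)}.$$
If $|\phi|\le\pi/6$, then $aM_6$ has modulus at most $1$ and argument $5\phi/2$, so $|\arg M|\le37.5^\circ$. Otherwise $|aM_6|\le1/(6\sin15^\circ)<\sin41^\circ$.

If $\theta=0$ and $|\beta|\le3/4$, then $|\arg E|\le\arcsin(3/4)<49^\circ$. For these pairs, therefore, $\operatorname{Re}(E\overline{M^{(b)}})>0$ for every $b$.

Finally, let $(\theta,\beta)$ satisfy the conditions in (b), and put $b=\max\{5/8,-\beta\}$. The pair is a convex combination of $(2-b,-b)$ and a point $(0,\beta')$ with $|\beta'|\le3/4$, and the latter has positive weight. Indeed, if $\beta\le-5/8$, take $\beta'=\beta$. Otherwise the pair lies in the triangle with vertices $(11/8,-5/8)$, $(0,-5/8)$ and $(0,1/5)$, and is not the first vertex.

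Since $\operatorname{Re}(E\overline{M^{(b)}})$ is affine in $(\theta,\beta)$, it is positive on $\mathbb T$. Lemma 3.5 and Theorem 3.1 complete the proof. □

**Corollary 3.1.** (a) *A number $\theta\ge0$ belongs to some admissible pair $(\theta,\beta)$ if and only if $\theta<11/8$. For $\theta\ge0$, the pair $(\theta,0)$ is admissible if and only if $\theta<1/3$.*

(b) *Among admissible pairs with $\beta=0$, the constant $\sigma^3/\Delta$ of Theorem 3.2 has minimum $1$, attained only without inertia. Among all admissible pairs its infimum is $27/256$, and this is not attained.*

*Proof.* (a) For an admissible pair, $8\theta=(3\theta+5\beta)+5(\theta-\beta)<11$. Conversely, if $0\le\theta<11/8$, take $\beta=-5/8$. The case $\beta=0$ is immediate from Theorem 3.3(b).

(b) If $\beta=0$, then $\sigma^3-\Delta=\theta^2(3-\theta)$. In general, $4\sigma-1-\Delta=2-\theta+\beta>0$, so
$$\frac\Delta{\sigma^3}<\frac{4\sigma-1}{\sigma^3}\le\frac{256}{27}.$$
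This value is approached by the admissible pairs with $\beta=-11/16$ and $\theta\uparrow21/16$. □

For example, $(\theta,\beta)=(1,-1/2)$ is admissible and has $\sigma^3/\Delta=1/4$.

**Remark 3.1.** Proofs such as that of [12] control the increments through an inequality of the form
$$\|y_{n+1}-x^*\|^2\le\|t_n-x^*\|^2-\eta\|y_{n+1}-t_n\|^2,\qquad0<\eta\le1.$$
For $y_n=i^n$ in $\mathbb C$ and $x^*=0$, one computes $\langle g_n,y_n\rangle=1+\beta-\theta$. So this divergent sequence satisfies the inequality, even with $\eta=1$, whenever $\theta\ge1+\beta$. Every admissible pair with $\theta\ge3/4$ is of this kind. Such pairs cannot be reached from that inequality alone.

## 4. Conclusions

At small step sizes, a multi-step inertial extragradient method converges on the class considered here exactly when $\Delta>0$ and the inertial projection recursion has vanishing increments on every closed convex set. A second inertial term raises the limit on $\theta$ from $1/3$ to $11/8$. It can also divide the sharp small-step residual constant by any factor below $256/27$, whereas one inertial term gains nothing.

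The last comparison is at equal step size. We do not claim a gain over the plain extragradient method run with its own best step. For $\theta\ge0$ and $\beta<-3/4$, Theorem 3.3 leaves a thin region in which we have not evaluated the criterion of Theorem 3.1; it occupies less than 2% of the square $[0,1]\times[-1,0]$. The explicit boundary there, and the largest safe step for each admissible pair, remain open.
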